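# The Worst-Case Communication Cost of Federated Reinforcement Learning Without a Dominant Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated reinforcement learning (FRL) methods often normalize local updates to limit the influence of each agent. We ask how much of this protection can hold at convergence. When a policy is stationary for a weighted sum of returns, each agent supplies a share of the total weighted gradient length. An agent with share $1/2$ cancels all the others by itself. Ordinary $\epsilon$-stationarity caps the shares at $1/2$, up to gradient error $\epsilon$, and costs $\tilde{\mathcal O}(Nd\epsilon^{-2})$ bits for $N$ agents and $d$ parameters.

We prove that **any fixed smaller cap costs exponential communication in the worst case**. We consider smooth returns on a parameter ball, with gradients pointing inward at its boundary, so that a policy with equal shares exists. For fixed $N\ge3$, any fixed cap in $[1/N,1/2)$, $d\ge4$ and small enough $\epsilon$, the optimal cost is $(1/\epsilon)^{\Theta(d)}$ bits. The lower bound allows randomization, any reweighting of the agents, and unlimited local computation. The hard instances have a public policy class that meets the standard policy-gradient assumptions, and private initial states with exponentially long descriptions. With only $N$ states, the task still needs exponentially many black-box policy evaluations and is PPAD-hard.

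## 1 Introduction

FRL trains one policy for agents that act in different environments and keep their trajectories private. The paper *Towards Federated Reinforcement Learning Free of Problem-Parameter-Based Tuning*, cited here as [PF], proposes PFedPG-VR and PFedPG-HA for arbitrarily heterogeneous environments. Its stated guarantee is an $\epsilon$-stationary point of the average return in $\mathcal O(\epsilon^{-2})$ rounds. Both algorithms normalize every local step. One reason, given in its Section 3.1, is to keep any one agent from taking control of the shared model.

However, equal step lengths do not give equal influence over the outcome. The control variates and momentum of [PF] steer each direction toward the average gradient before it is normalized. At a stationary point of the average, $N-1$ agents may want to move the same way while one agent with a long gradient holds the policy in place.

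Several remedies suggest themselves. One could drop the control variates, clip the updates, take their geometric median, or reweight the agents during training. Under a mild boundary condition, a policy at which all agents have equal influence does exist. This leads to the following question:

*Can an FRL algorithm keep polynomial communication and also guarantee that no single agent cancels all the others?*

### 1.1 Main Contributions

We give a negative answer for smooth returns on a ball with inward-pointing gradients.

- **A sharp threshold.** The guarantee of [PF] caps each agent's share at $1/2$. For $N\ge3$ and $\epsilon\le c\delta/N^2$, with $c$ a small absolute constant, lowering the cap to $1/2-\delta$ takes $2^{\Omega(d)}/N-\mathcal O(1)$ bits in the worst case.
- **A bound for all protocols.** The result assumes no update rule, aggregation rule or choice of weights. For fixed $N$ and $\delta$ and small $\epsilon$, exhaustive search is optimal up to the constant in the exponent.
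- **Small state spaces.** The communication bound uses very large private states. With only $N$ states, the same threshold holds for query complexity and for PPAD-hardness.

These results limit how far the *guarantee* of [PF] can be strengthened. They do not concern the optimality of its rates for ordinary stationarity.

## 2 Problem Setup

**Federated Reinforcement Learning.** As in [PF], agent $i\in[N]$ has its own MDP on common state and action spaces. All agents use a policy $\pi_\theta$ with $\theta\in\mathbb R^d$. The expected return of agent $i$ is $J_i(\theta)$, and $J=\frac1N\sum_iJ_i$. Outputs must lie in $\Theta=\{\theta:\|\theta\|\le10\}$. The choice of radius affects only constants.

**Shares.** Suppose $\sum_i\lambda_i\nabla J_i(\theta)=0$, where $\lambda_i\ge0$ and not all terms vanish. The share of agent $i$ is
$$w_i=\frac{\lambda_i\|\nabla J_i(\theta)\|}{\sum_j\lambda_j\|\nabla J_j(\theta)\|}.$$
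The next definition caps these shares, leaves the weights free, and allows gradient error.

**Definition 2.1.** A point $\theta$ is *$(\epsilon,p)$-balanced* if there are vectors $h_i,q_i$ and weights $w_i\in[0,p]$ with
$$\|h_i-\nabla J_i(\theta)\|\le\epsilon,\qquad \sum_iw_i=1,\qquad \sum_iw_iq_i=0.$$
Here $q_i=h_i/\|h_i\|$ if $h_i\ne0$. If $h_i=0$, then $q_i$ may be any vector of norm at most one.

Equal influence corresponds to $p=1/N$. Zeros of the average normalized gradient are $(0,1/N)$-balanced, as are points where $0$ is a geometric median of the gradients.

**Definition 2.2.** A point $\theta$ has an *$(\epsilon,\delta)$-consensus* if some vector $V\ne0$ satisfies
$$\|\nabla J_i(\theta)-V\|+\epsilon\le\sqrt\delta\,\|V\|\quad\text{for all but at most one }i.$$

A point with such a consensus is not $(\epsilon,\frac12-\delta)$-balanced (Lemma A.1). Our lower bounds hold even for the easier task of finding a point without a consensus.

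**Protocols.** The policy class is public. Each agent knows its own MDP exactly and has unlimited computation. The agents and the server share random coins and write messages on a common board, after which the server outputs a point. The cost is the worst-case number of bits written. This model includes methods that communicate only through the server.

## 3 Construction of the Hard Instances

We first build a vector field that is small only near the ends of a hidden graph. We then build returns such that, at every point, all but one of the gradients are close to this field.

### 3.1 Construction of the Vector Field

**Graphs and Tags.** Let $m=\lfloor d/2\rfloor-1$ and $0<\ell\le1/5$. Choose a maximal set of *tags* $t_0=0,t_1,\dots,t_{n-1}$ in the unit ball of $\mathbb R^m$ with pairwise distances at least $3\ell$. By a volume comparison, $n\ge(3\ell)^{-m}$.

A *graph* is a set $E$ of directed edges on $\{0,\dots,n-1\}$ with in- and out-degrees at most one and no edge into $0$. Loops are allowed. An *end* is a vertex with no outgoing edge, or a nonzero vertex with no incoming edge.

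Write $\theta=(x,y,z)$ with $x,y\in\mathbb R$. The vector $z$ consists of two blocks $z',z''\in\mathbb R^m$. If $d$ is odd it has one further coordinate, which is zero in all the centers below. We say that $\theta$ *names* $v$ if $\|z'-t_v\|\le\ell$ or $\|z''-t_v\|\le\ell$. A point names at most two vertices.

Let $S$ be the $C^3$ step function equal to $0$ for $r\le0$, to $35r^4-84r^5+70r^6-20r^7$ on $[0,1]$, and to $1$ for $r\ge1$. The centers of vertices and edges are
$$z_v=(t_v,t_v),\qquad z_{uv}(x)=\big(t_u+S(2x-5)(t_v-t_u),\ t_u+S(2x-4)(t_v-t_u)\big).$$
Thus $z_{uv}=z_u$ for $x\le2$ and $z_{uv}=z_v$ for $x\ge3$. Its first block is $t_u$ for $x\le5/2$, and its second block is $t_v$ for $x\ge5/2$. Distinct edges of a graph therefore have centers at least $3\ell$ apart at every $x$.

**Planar Profiles.** Define
$$\nu_0=(1-x)_+^4+(y-4)_+^4-1,\qquad \nu_1=\nu_0+(x-4)_+^4+(4-y)_+^4.$$
The curve $\nu_1=0$ is a rounded rectangle. The curve $\nu_0=0$ rises through the origin and joins its top side. For $j\in\{0,1\}$, let
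$$\xi_j=(1+y)_+^4\,S(2-4|\nu_j|),\qquad \phi_j=\xi_j\Big(1+\frac{x\nu_j}{100}\Big),\qquad b_j=\frac{\xi_j\nu_j}{100},\qquad A_j=b_j-\partial_x\phi_j.$$

**Bumps.** Let $\chi(r)=(1-\|r\|^2)_+^4$ and $\phi_*=\phi_0\,S(x-1)S(4-x)$. For $v\ne0$, set
$$B_0=\phi_0\,(1-S(x-1))\,\chi\Big(\frac z\ell\Big),\qquad B_v=(\phi_1-\phi_*)\,\chi\Big(\frac{z-z_v}\ell\Big),\qquad B_{uv}=\phi_*\,\chi\Big(\frac{z-z_{uv}(x)}\ell\Big).$$

**The Field.** Let $e_1$ be the unit vector along $x$, and let $\mu>0$ be the absolute constant of Lemma C.1. Define
$$\psi_E=-\frac{y^2}2-\frac\mu2\big(x^2+\|z\|^2\big)+\sum_{v=0}^{n-1}B_v+\sum_{(u,v)\in E}B_{uv},$$
$$A=A_0\,\chi\Big(\frac z\ell\Big)+\sum_{v\ne0}A_1\,\chi\Big(\frac{z-z_v}\ell\Big),\qquad V_E=\nabla\psi_E+Ae_1.\tag{1}$$

The bumps form a ridge that starts at the origin and circles the rectangle once per vertex, changing tags along the top side. It moves the zero of the field from the origin to the end of the path.

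### 3.2 Construction of the Returns

**One Dissenter at a Time.** Let $\Lambda_i$ be the $1$-periodic function with $\Lambda_i(r)=r-S(Nr-i+1)$ on $[0,1]$. Its derivative is $1$ unless $r\bmod1\in(\frac{i-1}N,\frac iN)$. For a frequency $\omega$ and a scale $\kappa$, define
$$f_{i,E}=\psi_E+\omega^{-1}\Lambda_i(\omega x)A,\qquad J_{i,E}=\tfrac12+\kappa\,S(101-\|\theta\|^2)\,f_{i,E}.\tag{2}$$
The oscillating term imitates the non-gradient part $Ae_1$, except on slabs that are disjoint for different agents.

**Private Information.** The function $A$ vanishes on $1\le x\le4$, and the graph matters only there. In that strip no agent needs to dissent on account of the oscillation. The one permitted exception can instead be an agent that does not know the local edge.

**The MDPs.** The states are the pairs $(i,E)$, the actions are $0$ and $1$, and the horizon is one. The reward equals the action, and $\pi_\theta(1\mid(i,E))=J_{i,E}(\theta)$. Agent $i$ starts in a private state $(i,E_i)$, so $J_i=J_{i,E_i}$. The agents differ only in their initial states.

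## 4 Theoretical Analysis

We use the following conditions.

**Assumption 4.1.** Rewards lie in $[0,1]$, and $\|\nabla\log\pi_\theta(a\mid s)\|$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|$ are at most $1$. The policy-gradient estimator and the importance weight between any two policies have variance at most $1$.

These are Assumptions 4.1–4.3 of [PF] with unit constants.

**Assumption 4.2.** Each $J_i$ takes values in $[0,1]$, is $1$-Lipschitz, and has a $1$-Lipschitz gradient. On the boundary of $\Theta$, $\langle\nabla J_i(\theta),\theta\rangle\le0$.

The boundary condition ensures that solutions exist. We first record the upper bounds, which follow from standard arguments.

**Proposition 4.3.** *Let $N\ge2$ and $0<\epsilon\le1$, and suppose Assumption 4.2 holds.*

*(a) Every point with $\|\nabla J(\theta)\|\le\epsilon$ is $(\epsilon,1/2)$-balanced. Such a point in $\Theta$ can be found with $\mathcal O(\epsilon^{-2})$ rounds and $\mathcal O(Nd\epsilon^{-2}\log(2/\epsilon))$ bits.*

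*(b) An $(\epsilon,1/N)$-balanced point exists in $\Theta$. One can be found with $\mathcal O\big(Nd\log(2/\epsilon)(1+80/\epsilon)^d\big)$ bits.*

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $N\ge3$, $d\ge4$, $0<\delta\le\frac12-\frac1N$, and*
$$R:=\frac{c\,\delta}{N^2\epsilon}\ge1.$$
*There is a family of FRL instances with one public policy class, two actions and horizon one, all satisfying Assumptions 4.1 and 4.2. Any protocol that outputs an $(\epsilon,\frac12-\delta)$-balanced point of $\Theta$ with probability at least $1/2$ on every instance of the family costs at least*
$$\frac cN\,R^{(d-3)/6}-9\quad\text{bits}.$$
*The same bound holds for outputting a point of $\Theta$ without an $(\epsilon,\delta)$-consensus.*

**Theorem 4.5.** *Both tasks of Theorem 4.4 remain hard under Assumptions 4.1 and 4.2 when there are only $N$ states and all MDPs are known.*

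*(a) Suppose the policy is a black box that returns its probabilities and their first two derivatives at any requested $\theta\in\mathbb R^d$. With the parameters of Theorem 4.4, success probability $1/2$ requires at least $\frac18R^{(d-3)/6}-1$ queries in the worst case.*

*(b) Suppose instead that the policy is given by a polynomial-time evaluator. For every fixed $N\ge3$ and $0<\delta\le\frac12-\frac1N$, there is a constant $\epsilon>0$ for which both tasks are PPAD-hard.*

Proposition 4.3 is proved in Section B, and the theorems in Section C.

*Remark* 4.6. Theorem 4.4 is already exponential in $d$ when $\delta=2N^2\epsilon/c$. The jump from polynomial to exponential cost thus occurs within $\mathcal O(N^2\epsilon)$ of the cap $1/2$. The condition $N\ge3$ is also sharp, since for two agents Proposition 4.3(a) gives equal shares.

*Remark* 4.7. A state in Theorem 4.4 describes a graph with exponentially many vertices. FRL normally forbids sending raw states, whereas our model permits it and counts the bits. Theorem 4.5 does not need large states. Each local step of the algorithms in [PF] evaluates the policy at two parameters, so part (a) also covers any variant built from such steps.

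Table 1: Worst-case communication under Assumptions 4.1 and 4.2, for fixed $N\ge3$, fixed $p$, $d\ge4$ and small $\epsilon$.

| Cap on each share | Solution exists | Bits |
|---|---|---|
| $p=1/2$, implied by the guarantee of [PF] | ✓ | $\tilde{\mathcal O}(d\epsilon^{-2})$ |
| $1/N\le p<1/2$ (this paper) | ✓ | $(1/\epsilon)^{\Theta(d)}$ |

## 5 Comparison with Prior Works

**Normalized and Balanced Aggregation.** Clipping and normalization are known to bias the limit of gradient methods (Chen et al., 2020; Das et al., 2022). Geometric-median aggregation (Pillutla et al., 2022) and GradNorm (Chen et al., 2018) limit the influence of long gradients deliberately. Gupta et al. (2025) discuss the sum of normalized gradients as a bargaining rule. These works study particular methods or restricted feedback. Theorem 4.4 covers every protocol, with exact local knowledge, and asks only for a slight improvement on the cap $1/2$. We know of no earlier communication lower bound for this task.

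**Lower Bounds for Fixed Points.** The closest results are the exponential lower bounds for Brouwer fixed points and Nash equilibria. They concern queries (Hirsch et al., 1989; Rubinstein, 2016) and communication (Roughgarden & Weinstein, 2016; Babichenko & Rubinstein, 2017; Göös & Rubinstein, 2018). Bernasconi et al. (2026) prove an exponential query bound for min-max optimization. In those problems the instance fixes the field whose zero is sought. Here the protocol may choose the weights, every fixed weighting is easy, and one instance must defeat all weightings at once.

**Origins of the Technique.** Embedding a path in a vector field is due to Hirsch et al. (1989). Encoding vertices by codewords in two blocks follows Rubinstein (2016). The oscillation in (2) is an elementary form of convex integration (Gromov, 1986). Hiding a known solution among unknown ones in a reduction from set disjointness is an idea of Raz & Wigderson (1992).

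Our addition is a hard field that differs from a gradient in only one fixed direction, and is an exact gradient wherever it depends on the graph. These two properties let $N-1$ agents nearly agree at every point while none of them can locate a zero.

## 6 Conclusions

Stationarity of the average return allows one agent to cancel all the others. For three or more agents, ruling this out requires exponential communication in the worst case, even under the regularity assumptions of [PF]. Our policy classes are built for the purpose. We do not settle the question for structured classes such as tabular softmax policies.

## A Notation and Useful Lemmas

The symbols $C,C_1,c_1,c_2$ denote positive absolute constants, and $C$ may change between lines. Derivatives are measured in operator norm.

**Lemma A.1.** *For $0<\delta<1/2$, a point with an $(\epsilon,\delta)$-consensus is not $(\epsilon,\frac12-\delta)$-balanced.*

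*Proof.* Take any $h_i,q_i,w_i$ as in Definition 2.1. For all but at most one $i$, we have $\|h_i-V\|\le\sqrt\delta\|V\|$. For these indices $h_i\ne0$ and $\langle q_i,V/\|V\|\rangle\ge\sqrt{1-\delta}\ge1-\delta$. Let $w\le\frac12-\delta$ be the weight of the exception, or $0$ if there is none. Then
$$\Big\langle\sum_iw_iq_i,\frac V{\|V\|}\Big\rangle\ge(1-w)(1-\delta)-w\ge1-2w-\delta\ge\delta,$$
which contradicts $\sum_iw_iq_i=0$. $\square$

**Proposition A.2** (Gronemeier, 2009; Jayram, 2009). *Suppose $N$ players each hold a subset of a $k$-element set. The subsets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise pairwise disjoint. Distinguishing these cases with sufficiently small constant error takes $\Omega(k/N)$ bits on a common board, even with public randomness.*

**Lemma A.3.** *The construction has the following properties.*

1. *$A_0=0$ for $x\ge1$, and $A_1=0$ for $1\le x\le4$.*
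2. *For $1\le x\le4$, $\phi_0=\phi_1$ if $y\ge4$. For $x\ge1$ and $y\le4$, $\phi_0=0$. For $y<2$, $\xi_1=0$.*
3. *$\phi_j\ge0$ for $|x|\le6$, and every bump is nonnegative. All bumps and $A$ are supported in $\{-0.2\le x\le5.2,\ -1\le y\le5.2,\ \|z\|\le2\}$, which lies in the ball of radius $8$.*
4. *If $|x|\le6$ and $|\nu_j|<1/4$, then $\partial_y\phi_j\ge2(1+y)_+^3$.*
5. *For $k\le2$, the $k$-th derivatives of $A$ and of the sum of the bumps in $\psi_E$ have norm at most $C\ell^{-k}$.*

*Proof.* (1) On these sets $\partial_x\nu_j=0$, so $\partial_x\phi_j=b_j$.

(2) In the three cases, respectively, $\nu_0=\nu_1$, $\nu_0=-1$ and $\nu_1>15$.

(3) Where $\xi_j\ne0$, we have $y>-1$ and $|\nu_j|<1/2$. This gives $\phi_j\ge0$ for $|x|\le6$. Part 2 then gives $0\le\phi_*\le\phi_1$. The support bounds follow from $(3/2)^{1/4}<1.2$, the cutoffs in $x$, part 1, and $\sqrt2+\ell<2$.

(4) Here $S(2-4|\nu_j|)=1$ locally, so
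$$\partial_y\phi_j=(1+y)_+^3\Big[4+\frac{4x\nu_j+(1+y)\,x\,\partial_y\nu_j}{100}\Big].$$
For $y>-1$ we have $1+y\le6.1$ and $|\partial_y\nu_j|\le5$. The bracket is therefore at least $4-0.06-1.83>2$.

(5) The planar factors are fixed, compactly supported $C^2$ functions. The first two derivatives of $\chi$ and $z_{uv}$ are bounded independently of $d$. Since the centers are separated, each point lies in the support of at most one vertex bump, one edge bump and one term of $A$. $\square$

We repeatedly use the fact that a nonnegative differentiable function has zero gradient wherever it vanishes.

## B Analysis of the Upper Bounds

*Proof of Proposition 4.3(a).* Put $h_i=\nabla J_i(\theta)-\nabla J(\theta)$, so that $\sum_ih_i=0$. If all $h_i$ vanish, take $q_i=0$ and $w_i=1/N$. Otherwise take $w_i=\|h_i\|/\sum_j\|h_j\|$. The triangle inequality gives $w_i\le1/2$.

To find such a point, start at $\theta=0$. In each round, every agent sends its gradient rounded to an $\epsilon/16$-net of the unit ball, using $\mathcal O(d\log(2/\epsilon))$ bits. Let $g$ be the average of the reports. The next iterate $\theta^+$ is the projection of $\theta+g$ onto $\Theta$.

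Write $s=\|\theta^+-\theta\|$. The projection gives $\langle g,\theta^+-\theta\rangle\ge s^2$, so smoothness yields
$$J(\theta^+)-J(\theta)\ge s^2/2-s\epsilon/16.$$
This exceeds $\epsilon^2/64$ when $s>\epsilon/4$. Hence $s\le\epsilon/4$ within $64\epsilon^{-2}+1$ rounds.

In that round, write $g=\theta^+-\theta+\lambda\theta^+$, where $\lambda\ge0$ and $\lambda=0$ unless $\theta^+$ is on the boundary. Then $\nabla J(\theta^+)=\lambda\theta^++e$ with $\|e\|\le2s+\epsilon/16\le\epsilon$. Taking the inner product with $\nabla J(\theta^+)$ and using the boundary condition gives $\|\nabla J(\theta^+)\|\le\epsilon$. $\square$

*Proof of Proposition 4.3(b).* Let $q_i=\nabla J_i/\max\{\|\nabla J_i\|,\epsilon/4\}$ and $F=\sum_iq_i$. By Brouwer's theorem, the projection of $\theta+F(\theta)$ onto $\Theta$ has a fixed point $\theta^*$. There $F(\theta^*)=\lambda\theta^*$ with $\lambda\ge0$, and $\lambda>0$ is possible only on the boundary. The boundary condition forces $\lambda=0$.

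Set $h_i=\nabla J_i(\theta^*)$ if this vector has norm above $\epsilon/4$, and $h_i=0$ otherwise. These vectors show that $\theta^*$ is $(\epsilon/4,1/N)$-balanced.

The agents now report their gradients, to accuracy $\epsilon/4$, on an $\epsilon/4$-net of $\Theta$ with at most $(1+80/\epsilon)^d$ points. The server selects a net point whose reports lie within $3\epsilon/4$ of vectors $h_i$ admitting $\sum_iq_i=0$. The net point nearest $\theta^*$ qualifies, and every qualifying point is $(\epsilon,1/N)$-balanced. $\square$

## C Analysis of the Lower Bounds

Call graphs $E_1,\dots,E_N\subseteq E$ *views of $E$* if every edge of $E$ is missing from at most one $E_i$.

**Lemma C.1.** *There is an absolute rational constant $\mu\in(0,1]$ such that $\|V_E(\theta)\|\ge\mu\ell/4$ whenever $\theta$ names no end of $E$.*

**Lemma C.2.** *Let $E_1,\dots,E_N$ be views of $E$. At every $\theta$, all but at most one $i$ satisfy*
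$$\|\nabla f_{i,E_i}(\theta)-V_E(\theta)\|\le C_1/(\omega\ell).$$

**Lemma C.3.** *Take the parameters of Theorem 4.4 with $c$ sufficiently small, and let $\ell=R^{-1/3}/5$. Then $n\ge R^{(d-3)/6}$. There are rational $\omega,\kappa$, independent of the graphs, such that Assumptions 4.1 and 4.2 hold. Moreover, if the agents hold views of $E$, every point of $\Theta$ without an $(\epsilon,\delta)$-consensus names an end of $E$.*

We prove these lemmas in Sections C.1–C.3 and then deduce the theorems.

### C.1 Proof of Lemma C.1

**The region $y<2$.** By Lemma A.3(2), only the terms of vertex $0$ are present, and
$$V_E=\Big(-\mu x+b_0\chi(z/\ell),\ \ -y+\chi(z/\ell)\,\partial_y\phi_0,\ \ -\mu z+\ell^{-1}\phi_0\nabla\chi(z/\ell)\Big).$$
Here $\nu_0=(1-x)_+^4-1$ has the sign of $-x$, and $\nabla\chi(z/\ell)$ is a nonpositive multiple of $z$. Hence $\|V_E\|\ge\mu\max\{|x|,\|z\|\}$.

It remains to consider $|x|,\|z\|<\ell/4\le1/20$. Then $|\nu_0|<1/4$ and $\chi(z/\ell)>3/4$. By Lemma A.3(4), the second coordinate of $V_E$ is at least $-y+\frac32(1+y)_+^3$. This expression is at least $1/2$ for $y\le-1/2$ and is increasing for $y\ge-1/2$. So $\|V_E\|\ge1/2$.

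**The region $y\ge2$.** If every bump vanishes at $\theta$, the second coordinate of $V_E$ is $-y$ and we are done. Suppose some bump is positive. Both this condition and naming no end are open conditions, so by continuity we may assume $x\notin\{2,3\}$.

We claim that, near $\theta$,
$$\sum_vB_v+\sum_{(u,v)\in E}B_{uv}=\phi_j\,\chi(r),\qquad A=A_j\,\chi(r),\qquad r=\frac{z-\zeta(x)}\ell,\tag{3}$$
for some $j\in\{0,1\}$ and some vertex or edge center $\zeta$.

- If $x<2$, each edge bump is centered at its tail. The vector $z$ is within $\ell$ of exactly one center $z_u$. Thus $\theta$ names $u$, so $u$ has an outgoing edge. That edge's bump and $B_u$ sum to (3), with $j=0$ if $u=0$ and $j=1$ otherwise.
- If $x>3$, then $B_0=0$ and each edge bump is centered at its head. The vector $z$ is within $\ell$ of exactly one center $z_v$, and $v\ne0$. Since $v$ is not an end, it has an incoming edge. This gives (3) with $j=1$.
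- If $2<x<3$, then $B_0=A=A_1=0$ and $\phi_*=\phi_0$. All bumps vanish at $y=4$. By Lemma A.3(2), only edge bumps are present for $y>4$, and only vertex bumps for $y<4$. In both cases the planar factor is $\phi_1$ and the centers are separated. This gives (3) with $j=1$.

Now consider the vector
$$U=\big(b_j\chi(r),\ -y+\chi(r)\,\partial_y\phi_j,\ \phi_j\nabla\chi(r)\big).$$
Its norm is a continuous function of $(x,y,\|r\|)\in[-1,6]\times[2,6]\times[0,1]$, independent of $d$, $\ell$ and $E$.

This function has no zero. Indeed, suppose $U=0$. The second coordinate gives $\chi(r)>0$ and $\partial_y\phi_j>0$. Since $\phi_j$ is nonnegative, it follows that $\phi_j>0$. The third coordinate then gives $r=0$, and the first gives $\nu_j=0$. By Lemma A.3(4), the second coordinate is at least $-y+2(1+y)^3>0$, a contradiction. By compactness, $\|U\|\ge c_1$.

Differentiating (3) gives
$$V_E+\mu(x,0,z)=\big(U_1-\langle U_3/\ell,\zeta'(x)\rangle,\ U_2,\ U_3/\ell\big).$$
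Since $\ell\le1$ and $\|\zeta'\|\le C$, the right side has norm at least $c_1/(1+C)$. Also $\|(x,0,z)\|\le8$. Choosing a positive rational $\mu\le\min\{1,c_1/(9+9C)\}$ gives $\|V_E\|\ge\mu$. $\square$

### C.2 Proof of Lemma C.2

Suppose first that $x\notin(1,4)$. All edge bumps and their gradients vanish, so $\nabla\psi_{E_i}=\nabla\psi_E$. By (1) and (2),
$$\nabla f_{i,E_i}-V_E=\big(\Lambda_i'(\omega x)-1\big)Ae_1+\omega^{-1}\Lambda_i(\omega x)\nabla A.$$
The first term vanishes for all but at most one $i$. The second has norm at most $C_1/(\omega\ell)$, by $|\Lambda_i|\le1$ and Lemma A.3(5).

Now suppose $x\in(1,4)$. Then $A=0$ nearby, so $\nabla f_{i,E_i}=\nabla\psi_{E_i}$ and $V_E=\nabla\psi_E$. At most one edge bump of $E$ is positive at $\theta$, and the others have zero gradient. That edge is missing from at most one view. For every other agent, $\nabla f_{i,E_i}=V_E$. $\square$

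### C.3 Proof of Lemma C.3

Since $m\ge(d-3)/2$ and $R\ge1$, we have $n\ge(3\ell)^{-m}\ge R^{(d-3)/6}$. We may assume $C_1\ge1$. Set
$$\omega=\Big\lceil\frac{8C_1}{\mu\sqrt\delta\,\ell^2}\Big\rceil\ge\ell^{-2}.$$

We have $|\Lambda_i'|\le CN$ and $|\Lambda_i''|\le CN^2$. By Lemma A.3(5), on $\|\theta\|^2\le101$ the function $f_{i,E}$ and its first two derivatives are bounded by
$$C(\ell^{-2}+N\ell^{-1}+\omega N^2)\le C\omega N^2.$$
Take $\kappa$ to be a small absolute rational multiple of $1/(\omega N^2)$. Then $|J_{i,E}-\frac12|$, $\|\nabla J_{i,E}\|$ and $\|\nabla^2J_{i,E}\|$ are at most $1/10$ on all of $\mathbb R^d$.

Every action probability therefore lies in $[0.4,0.6]$. Consequently $\|\nabla\log\pi_\theta\|\le1/4$ and $\|\nabla^2\log\pi_\theta\|\le5/16$. The gradient estimator has norm at most $1/4$, and all importance weights lie in $[2/3,3/2]$. On $\Theta$ we have $\nabla J_{i,E}=\kappa\nabla f_{i,E}$, which equals $-\kappa(\mu x,y,\mu z)$ on the boundary. This verifies Assumptions 4.1 and 4.2.

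Finally, let $\theta\in\Theta$ name no end, and put $V=\kappa V_E(\theta)$. Lemma C.1 gives $\|V\|\ge\kappa\mu\ell/4$. By Lemma C.2, all but at most one $i$ satisfy
$$\|\nabla J_i(\theta)-V\|\le\frac{\kappa C_1}{\omega\ell}\le\frac{\kappa\mu\sqrt\delta\,\ell}8\le\frac{\sqrt\delta}2\|V\|.$$
Moreover, if $c\le c_2/125$, then
$$\frac{\sqrt\delta}2\|V\|\ge\frac{\kappa\mu\sqrt\delta\,\ell}8\ge\frac{c_2\delta\ell^3}{N^2}=\frac{c_2\,\epsilon}{125\,c}\ge\epsilon.$$
Together, these bounds show that $\theta$ has an $(\epsilon,\delta)$-consensus. $\square$

### C.4 Proof of Theorem 4.4

The family consists of the instances of Lemma C.3 in which the agents hold views of a graph. By Lemma A.1, it suffices to consider a protocol that outputs a point of $\Theta$ without a consensus with probability at least $1/2$. Let its cost be $\mathcal C$.

We use it to solve the problem of Proposition A.2 for sets $X_1,\dots,X_N\subseteq\{1,\dots,n-1\}$. The players draw a public uniform permutation $\sigma$ of $\{0,\dots,n-1\}$. Player $i$ forms
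$$E_i=\{(\sigma(v),v):v\ne0,\ v\notin X_i\}.$$
Under either promise, these are views of the graph $E=\bigcup_iE_i$.

The players run the protocol on the initial states $(i,E_i)$, with coins independent of $\sigma$. For each vertex $v$ named by the output, they list $v$ and $\sigma^{-1}(v)$ as candidates. There are at most four candidates. Players $1$ and $2$ announce which candidates belong to their sets, using at most eight bits. They report an intersection if some candidate belongs to both sets.

If the sets are pairwise disjoint, they never report an intersection.

Suppose instead that the common element is $k$. Then $E=\{(\sigma(v),v):v\ne0,k\}$, and its set of ends is $\{k,\sigma(0),\sigma(k)\}$. Condition on the protocol's coins and on the values of $\sigma$ outside $\{0,k\}$. This fixes every $E_i$, the output, and the unordered pair $\{\sigma(0),\sigma(k)\}$. The two orders of that pair remain equally likely.

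If the output has no consensus, it names an end by Lemma C.3. With conditional probability at least $1/2$, it therefore names $k$ or $\sigma(k)$. In either case $k$ is a candidate. Hence the players detect the intersection with probability at least $1/4$.

A constant number of independent repetitions makes the error as small as Proposition A.2 requires. Thus $\mathcal C+8=\Omega((n-1)/N)$. Since $n\ge R^{(d-3)/6}$, the theorem follows for sufficiently small $c$. $\square$

### C.5 Proof of Theorem 4.5

Give every agent the same graph $E$, and keep only the $N$ states $(i,E)$, relabeled by $i$. The graph is now part of the policy. The policy and its derivatives at $\theta$ depend only on the edges incident to the vertices that $\theta$ names. By Lemmas A.1 and C.3, a solution to either task names an end.

**(a)** Let $E=\{(\sigma(v),v):v\ne0\}$ for a uniform permutation $\sigma$. Its only end is $\sigma(0)$. Say that *inspecting* a vertex reveals its incident edges. An algorithm making $Q$ queries can be simulated with at most $k=2Q+2$ inspections, including those of the vertices named by its output. If it succeeds, some inspection hits $\sigma(0)$.

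After $j$ inspections that miss, at most $2j$ values $\sigma(v)$ with $v\ne0$ are known, and $\sigma(0)$ is uniform among the remaining values. If $k<n/4$, the probability of a hit is therefore at most $k/(n-2k)<1/2$. Hence $k\ge n/4$, which gives $Q\ge n/8-1$.

**(b)** We reduce from End-of-Line, the defining problem of PPAD (Papadimitriou, 1994). Circuits describe a directed graph on $2^k$ vertices with in- and out-degrees at most one, in which $0$ is a source. The task is to find a sink or another source. Add a loop at every isolated vertex. The ends in our sense are then exactly the solutions.

For the tags, take a binary linear code of length $m=\mathcal O(k)$ with constant relative distance, polynomial-time encoding, and polynomial-time correction of a constant fraction of errors (Justesen, 1972). Pad $m$ to a perfect square, divide the codewords by $\sqrt m$, and set $d=2m+2$. For a small absolute rational $\ell$, the tags are $3\ell$-separated. Maximality of the tag set was used only to bound $n$, so the other conclusions of Lemma C.3 hold with $\epsilon=125c\,\delta\ell^3/N^2$. This is a constant for fixed $N$ and $\delta$.

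If $\|z'-t_v\|\le\ell$, rounding each coordinate of $\sqrt m\,z'$ to $\{0,1\}$ gives the codeword of $v$ with at most $4\ell^2m$ errors. The same holds for $z''$. For small $\ell$, the named vertices can thus be computed in polynomial time.

All functions in the construction are piecewise polynomial with rational coefficients. So the policy and its first two derivatives can be evaluated exactly in polynomial time at rational points. Decoding any solution gives at most two vertices, one of which solves the End-of-Line instance. $\square$
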